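\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=2.54cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hphi}{\widehat{\varphi}}
\newcommand{\hpsi}{\widehat{\Delta\psi}}
\newcommand{\hnu}{\widehat{\nu}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the uniform rates\\
for estimating a multivariate Lévy density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Steffen (2023) established uniform convergence rates for the
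spectral estimator of a multivariate Lévy density from low- and
high-frequency observations. We give a short and elementary proof. The
estimator is linearized at one frequency at a time, using only fourth
moments and the threshold in its definition. No uniform bound for the
empirical characteristic function is needed, and hence no empirical
process theory. The rates follow in expectation rather than in
probability, and under slightly weaker conditions.
\end{abstract}

\noindent\textbf{Keywords:} Lévy processes, spectral methods, multivariate
density estimation, uniform risk, linearization

\smallskip
\noindent\textbf{MSC 2020:} 62G07, 62G20, 62M15, 60G51

\section{Introduction}

The jumps of a Lévy process are not visible in discrete observations, but
their distribution can be recovered from the characteristic function of the
increments. The spectral method, which goes back to \citet{BR06}, replaces
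this function by its empirical counterpart and inverts the Lévy--Khintchine
formula. The main difficulty in its analysis is that the empirical
characteristic function ends up in a denominator.

A common remedy is to control the empirical characteristic function and its
derivatives at all frequencies at once, see \citet{NR09}, \citet{KR10} and
\citet{G12}. Uniform rates for a univariate Lévy density were derived by
\citet{T15}, and \citet{KK20} constructed confidence bands from
high-frequency data. \citet[Theorem~1]{S23} extended the rates of
\citet{T15} to every dimension and to both sampling regimes. His proof first
bounds the multivariate empirical characteristic function by bracketing
entropy (his Proposition~5). Together with the small-time moment asymptotics
of \citet{F08}, this yields a linearization on an event of high probability
(his Lemma~6). When the characteristic function decays polynomially, the
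linear term is then split once more into a main part and a correction.

We prove the same theorem, for the same estimator, without these steps. The
supremum of an inverse Fourier transform is bounded by an integral over the
frequencies. It therefore suffices to bound the \emph{expected}
linearization error at a \emph{fixed} frequency. There, the threshold in the
estimator keeps the denominator under control, and an exact identity and the
Cauchy--Schwarz inequality give a remainder of second order. The linear term
is treated in one piece, and the volatility is absorbed into the bias.

Several ingredients have earlier sources. Pointwise moment bounds for a
truncated reciprocal of the empirical characteristic function are due to
\citet[Lemma~2.1]{N97}. Closest to our use of this idea are \citet{CG10},
who apply it to the $L^2$-risk of an estimator based on first derivatives,
for univariate processes of finite variation; see also \citet{K14}. Our point
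is that it also suffices for the uniform loss, once it is applied to the
second-order remainder. The convolution identity behind \eqref{eq:density}
is taken from \citet{NiR12}, and the gradient bound \eqref{eq:grad} is of a
kind familiar from negative definite functions, cf.\ \citet{H98}. The Taylor
expansion for the bias and the concentration of the linear term on a spatial
grid are standard, and are also used by \citet{T15} and \citet{S23}. All of
these ingredients are proved below.

Section~\ref{sec:results} contains the estimator, the theorem and the
linearization lemma. The proofs are given in Section~\ref{sec:proofs}.

\section{Estimation method and main result}\label{sec:results}

We work in the setting of \citet{S23}. Let $(L_t)_{t\ge0}$ be a Lévy process
in $\R^d$ with triplet $(\Sigma,\gamma,\nu)$, where $\nu$ has a finite second
moment and a Lebesgue density, again called $\nu$. The data are the
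increments $Y_k=L_{\delta k}-L_{\delta(k-1)}$, $k=1,\dots,n$. Put
$T\coloneqq n\delta$ and $Y\coloneqq Y_1$. For $z\in\mathbb{C}^d$ we write
$|z|$ for the Euclidean norm and $z^2\coloneqq\sum_j z_j^2$. The Fourier
transform is $\F f(u)=\int\e^{\ii\langle u,x\rangle}f(x)\,\dd x$, and
$\|V\|_q\coloneqq\E[|V|^q]^{1/q}$ for a random variable $V$.

By the Lévy--Khintchine formula \citep{Sato}, $L_t$ has the characteristic
function $\varphi_t=\e^{t\psi}$, where
\[
\psi(u)=\ii\langle\gamma,u\rangle-\tfrac12\langle u,\Sigma u\rangle
+\int\big(\e^{\ii\langle u,x\rangle}-1-\ii\langle u,x\rangle\big)\,\nu(\dd x).
\]
We abbreviate $\varphi\coloneqq\varphi_\delta$ and
$g\coloneqq|\cdot|^2\nu$. Let $\mu$ be the sum of the measure $g(x)\,\dd x$
and an atom of mass $\tr(\Sigma)$ at the origin. The Laplacian of $\psi$ is
then
\begin{equation}\label{eq:lap}
\Delta\psi=-\F\mu=\frac{\varphi\Delta\varphi-(\nabla\varphi)^2}{\delta\varphi^2}.
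\end{equation}
With $\hphi(u)\coloneqq n^{-1}\sum_{k=1}^n\e^{\ii\langle u,Y_k\rangle}$, the
estimator is\footnote{The square in the denominator is missing from display
(3) of \citet{S23}. His display (2) and his proofs show that this is a
misprint.}
\begin{equation}\label{eq:est}
\hnu_h(x)\coloneqq-|x|^{-2}\F^{-1}\big[\F K_h\,\hpsi\big](x),\qquad
\hpsi\coloneqq\frac{\hphi\Delta\hphi-(\nabla\hphi)^2}{\delta\hphi^{\,2}}
\,\one_{\{|\hphi|\ge T^{-1/2}\}}.
\end{equation}
Here $K_h\coloneqq h^{-d}K(\cdot/h)$, and $K\colon\R^d\to\R$ is a
band-limited kernel of order $p\in\mathbb{N}$:
\begin{equation}\label{eq:kernel}
\int K(x)\,\dd x=1,\qquad
\int x^\beta K(x)\,\dd x=0\quad(1\le|\beta|_1\le p),\qquad
\operatorname{supp}\F K\subseteq[-1,1]^d.
\end{equation}
The existence of these integrals means that $(1+|\cdot|^p)K\in L^1(\R^d)$.
We always take the continuous version of $K$.

\subsection{Convergence rates}

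Let $\lfloor s\rfloor$ be the largest integer strictly below $s$, and let
$U_\zeta$ be the open $\zeta$-neighborhood of a set $U\subseteq\R^d$. All
triplets under consideration satisfy $\tr(\Sigma)\le R$,
$\int|x|^m\,\nu(\dd x)\le R$ and the Hölder condition
\[
\sum_{|\beta|_1\le\lfloor s\rfloor}\sup_{x\in U_\zeta}|g^{(\beta)}(x)|
+\max_{|\beta|_1=\lfloor s\rfloor}\ \sup_{x,y\in U_\zeta,\,x\ne y}
\frac{|g^{(\beta)}(x)-g^{(\beta)}(y)|}{|x-y|^{s-\lfloor s\rfloor}}\le R.
\]
The drift is arbitrary. Among these triplets, the \emph{mildly ill-posed}
class $\mathcal{D}^s(\alpha,m,U,R,\zeta)$ consists of those with
\[
\Sigma=0,\qquad |\varphi_1(u)|^{-1}\le R(1+|u|_\infty)^\alpha\ \text{ on }\R^d,
\qquad |x|\nu(x)\le R\ \text{ on }\R^d,
\]
and the \emph{severely ill-posed} class
$\mathcal{E}^s(\alpha,m,U,r,R,\zeta,\eta)$ consists of those with
\[
|\varphi_1(u)|^{-1}\le R\exp(r|u|_\infty^\alpha)\ \text{ on }\R^d,\qquad
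|x|^{3-\eta}\nu(x)\le R\ \text{ for }|x|\le1.
\]
The constants hidden in $\lesssim$ depend only on $d$, $K$, the parameters of
the class (including $U$) and, where it occurs, $\varepsilon$. They do not
depend on $n$, $\delta$, $h$ or the triplet. We bound the uniform risk
\[
\mathcal{R}_h\coloneqq\E\Big[\sup_{x\in U}|\hnu_h(x)-\nu(x)|\Big].
\]

\begin{thm}\label{thm:main}
Fix $\alpha,r,R,\zeta,\eta>0$, $s>1$, $m\ge4$, a kernel \eqref{eq:kernel} of
order $p\ge s$ and an open set $U\subseteq\R^d$ at positive distance from the
origin. Let $0<\delta\le R$ and $T\ge\e$.
\begin{enumerate}
\item[\textup{(M)}] Suppose that $U$ is bounded and
$(\Sigma,\gamma,\nu)\in\mathcal{D}^s(\alpha,m,U,R,\zeta)$. Then
\[
\mathcal{R}_h\lesssim\Big(\frac{\log T}{T}\Big)^{s/(2s+2\delta\alpha+d)}
\qquad\text{for}\qquad
h=\Big(\frac{\log T}{T}\Big)^{1/(2s+2\delta\alpha+d)}.
\]
For $\delta=n^{-\varepsilon}$, $0<\varepsilon<1$ and
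$h=(\log(T)/T)^{1/(2s+d)}$, we have
$\mathcal{R}_h\lesssim(\log(T)/T)^{s/(2s+d)}$.

\item[\textup{(S)}] Suppose that $|\cdot|^{p+d}K\in L^1(\R^d)$ and
$(\Sigma,\gamma,\nu)\in\mathcal{E}^s(\alpha,m,U,r,R,\zeta,\eta)$. Then
\[
\mathcal{R}_h\lesssim\Big(\frac{\log T}{4r\delta}\Big)^{-s/\alpha}
\qquad\text{for}\qquad
h=\Big(\frac{\log T}{4r\delta}\Big)^{-1/\alpha}
\]
if $\delta$ is fixed and $n$ is large, and more generally whenever
$T^{-1/4}\lesssim h^{s+d}\le1$. For $\delta=n^{-\varepsilon}$,
$\frac{\alpha}{2(s+d)+\alpha}\le\varepsilon<1$ and $h=T^{-1/(2(s+d))}$, we
have $\mathcal{R}_h\lesssim T^{-s/(2(s+d))}$.
\end{enumerate}
\end{thm}

By Markov's inequality, this gives all four
$\mathcal{O}_{\mathbb{P}}$-rates of \citet[Theorem~1]{S23}, uniformly over
the two classes. His condition $m>4$ is relaxed to $m\ge4$, and his further
condition $\varepsilon>3/(2(s+d)+1)$ in (S) is not needed.

\begin{rem}
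\citet{S23} states the first rate in (S) for $0<\delta\le R$ and
$n\to\infty$. If $\delta$ is allowed to vary with $n$ there, his proof also
requires $T^{-1/4}\lesssim h^{s+d}$, because his bound (11) on the stochastic
error is at least $T^{-1/4}h^{-d}$. Some restriction is then unavoidable. To
see this, let $R>1$ and let $b$ be a smooth, compactly supported probability
density which is positive somewhere in $U$. For large $T$, the compound
Poisson process with Lévy density $b/T$ belongs to the severely ill-posed
class. With probability $\e^{-1}$ it does not jump before time $T$, in which
case $\hnu_h=0$ and the error is of order $1/T$. However,
$(\log(T)/\delta)^{-s/\alpha}=o(1/T)$ if $\delta=n^{-\varepsilon}$ with
$\alpha/(s+\alpha)\le\varepsilon<1$.
\end{rem}

\subsection{Linearization at a fixed frequency}

Define the relative error of $\hphi$ and the linearization error by
\[
\xi\coloneqq\hphi/\varphi-1,\qquad
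\varrho\coloneqq\hpsi-\Delta\psi-\delta^{-1}\Delta\xi.
\]
By \eqref{eq:lap} and \eqref{eq:est}, the error splits into a bias, a
linearized stochastic error and a remainder:
\begin{equation}\label{eq:dec}
|\cdot|^2(\hnu_h-\nu)
=\underbrace{K_h*\mu-g}_{\eqqcolon B}
-\underbrace{\F^{-1}[\F K_h\,\delta^{-1}\Delta\xi]}_{\eqqcolon S}
-\underbrace{\F^{-1}[\F K_h\,\varrho]}_{\eqqcolon Q}.
\end{equation}
The following lemma takes the place of all uniform bounds for $\hphi$. It
needs no smallness condition and no exceptional event.

\begin{lem}\label{lem:lin}
Let $0<\delta\le R$ and
$\tr(\Sigma)+\int(|x|^2+|x|^4)\,\nu(\dd x)\lesssim1$. For $u\in\R^d$ put
\[
\tau\coloneqq T^{-1/2}|\varphi(u)|^{-1},\qquad
\Lambda\coloneqq1+\sqrt\delta\,\log\big(|\varphi(u)|^{-1}\big).
\]
Then, with constants independent of $u$,
\[
\E\big[|\delta^{-1}\Delta\xi(u)|\big]\lesssim\Lambda\tau
\qquad\text{and}\qquad
\E\big[|\varrho(u)|\big]\lesssim\Lambda\tau^2.
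\]
\end{lem}

Integrating these bounds over $u$ controls $Q$ in both cases and $S$ in the
severely ill-posed case. Only the linear term in the mildly ill-posed case
needs a finer argument.

\section{Proofs}\label{sec:proofs}

For $0<h\le1$ let
\[
I_h\coloneqq[-h^{-1},h^{-1}]^d,\qquad
M_h\coloneqq\sup_{I_h}|\varphi|^{-1}\ge1,\qquad
\tau_h\coloneqq T^{-1/2}M_h,\qquad
\Lambda_h\coloneqq1+\sqrt\delta\log M_h.
\]
Since $|\varphi|=|\varphi_1|^\delta$ and $\delta\le R$, we have
\begin{equation}\label{eq:M}
M_h\lesssim h^{-\delta\alpha}\quad\text{in case (M)},\qquad
M_h\lesssim\exp(r\delta h^{-\alpha})\quad\text{in case (S)}.
\end{equation}
On the unit ball, $g$ is bounded by the integrable function $R|x|$ or
$R|x|^{\eta-1}$, respectively. As $m\ge4$, both classes satisfy the moment
assumption of Lemma~\ref{lem:lin}. That assumption implies
$|\Delta\psi|\le\mu(\R^d)\lesssim1$.

\subsection{Proof of Theorem~\ref{thm:main}}

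Since $|x|^{-2}\lesssim1$ on $U$, it is enough to bound the three terms in
\eqref{eq:dec}.

\subsubsection{Controlling the stochastic terms}

The function $\F K_h$ is bounded by $\|K\|_{L^1}$ and vanishes outside $I_h$.
Hence $\|\F^{-1}[\F K_hf]\|_{L^\infty}\lesssim\int_{I_h}|f|$ for any locally
integrable $f$, and taking the gradient costs a factor
$|u|\lesssim h^{-1}$. Fubini's theorem and Lemma~\ref{lem:lin} give
\begin{equation}\label{eq:crude}
\E\big[\|S\|_{L^\infty}\big]+h\,\E\big[\|\nabla S\|_{L^\infty}\big]
\lesssim h^{-d}\Lambda_h\tau_h,\qquad
\E\big[\|Q\|_{L^\infty}\big]\lesssim h^{-d}\Lambda_h\tau_h^2.
\end{equation}
In case (M) we sharpen the bound on $S$ by means of the next lemma.

\begin{lem}\label{lem:var}
In case \textup{(M)}, we can write $S(x)=T^{-1}\sum_{k=1}^nf_x(Y_k)$ with
real functions $f_x$ which satisfy, uniformly in $x\in U$,
\[
\E[f_x(Y)]=0,\qquad \sup_y|f_x(y)|\lesssim M_hh^{-d},\qquad
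\E[f_x(Y)^2]\lesssim\delta M_h^2h^{-d}.
\]
\end{lem}

Suppose that $Th^d\ge\log T$, and put
$\lambda\coloneqq c\,\tau_h^{-1}(h^d\log T)^{1/2}$. If the constant $c>0$ is
small enough, Lemma~\ref{lem:var} shows that the centered variable
$V\coloneqq\lambda f_x(Y)/T$ satisfies $|V|\le1$ and $n\E[V^2]\le\log T$.
Because $\e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\[
\E\big[\e^{\pm\lambda S(x)}\big]\le(1+\E[V^2])^n\le T,\qquad x\in U.
\]
The bounded set $U$ contains an $hT^{-1/2}$-net $G$ with
$\#G\lesssim h^{-d}T^{d/2}\le T^{1+d/2}$. By Jensen's inequality,
\[
\E\Big[\max_G|S|\Big]
\le\lambda^{-1}\log\sum_{x\in G}\E\big[\e^{\lambda|S(x)|}\big]
\le\lambda^{-1}\log(2T\,\#G)\lesssim\lambda^{-1}\log T.
\]
Passing from $G$ to $U$ adds at most $hT^{-1/2}\|\nabla S\|_{L^\infty}$.
With \eqref{eq:crude} and $T^{-1/2}\le\tau_h$, we conclude that
\begin{equation}\label{eq:fine}
\E\Big[\sup_U|S|\Big]\lesssim v_h+h^{-d}\Lambda_h\tau_h^2,\qquad
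\text{where}\quad v_h\coloneqq\tau_h(h^{-d}\log T)^{1/2}.
\end{equation}

\subsubsection{Controlling the bias}

Let $x\in U$, let $\zeta'\coloneqq\min\{\zeta,\operatorname{dist}(0,U)\}$ and
let $q$ be the Taylor polynomial of $g$ at $x$ of degree $\lfloor s\rfloor$.
By \eqref{eq:kernel}, $g(x)=(K_h*q)(x)$. On the ball $|y-x|<\zeta'$, the
measure $\mu$ has density $g$ and $|g(y)-q(y)|\lesssim|y-x|^s$. Outside this
ball, $|q(y)|\lesssim|y-x|^s$. Therefore
\[
|B(x)|\lesssim\int|z|^s|K_h(z)|\,\dd z
+\int_{|y-x|\ge\zeta'}|K_h(x-y)|\,\mu(\dd y).
\]
The first integral is a finite multiple of $h^s$.

In case (M), $\mu$ has no atom, and $g(y)\le R|y|\lesssim|y-x|^s$ for
$|y-x|\ge\zeta'$, since $U$ is bounded and $s>1$. So the second integral is
at most a multiple of the first.

In case (S), each function $z_j^{p+d}K(z)$ is integrable and band-limited,
hence bounded by Fourier inversion. Thus $|K_h(z)|\lesssim h^p|z|^{-p-d}$,
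and the second integral is $\lesssim h^p\mu(\R^d)\lesssim h^s$. In both
cases,
\begin{equation}\label{eq:bias}
\sup_U|B|\lesssim h^s.
\end{equation}

\subsubsection{Inserting the bandwidths}

Each of the four assertions says that $\mathcal{R}_h\lesssim h^s$.

\emph{Case} (M). Both bandwidths satisfy $\log(T)/T\le h^d\le1$. Hence
$h^{-1}\le T$, and $\Lambda_h\lesssim\log T$ by \eqref{eq:M}. Now
\eqref{eq:M}--\eqref{eq:bias} give
\begin{equation}\label{eq:mild}
\mathcal{R}_h\lesssim h^s+v_h+v_h^2,\qquad
v_h\lesssim h^{-\delta\alpha-d/2}(\log(T)/T)^{1/2}.
\end{equation}
For the first bandwidth, the last expression equals $h^s$. For the second,
it equals $h^{s-\delta\alpha}$, and
$h^{-\delta\alpha}\le\exp(\alpha n^{-\varepsilon}\log n)\lesssim1$.

\emph{Case} (S). By \eqref{eq:crude} and \eqref{eq:bias},
\[
\mathcal{R}_h\lesssim h^s+h^{-d}\Lambda_h(\tau_h+\tau_h^2),
\]
so it suffices to check that $\Lambda_h\tau_h\lesssim h^{s+d}$. For the first
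bandwidth, \eqref{eq:M} gives $M_h\lesssim T^{1/4}$ and thus
\[
\Lambda_h\tau_h\lesssim T^{-1/4}(1+\sqrt\delta\log T).
\]
If $\sqrt\delta\log T\le1$, this is $\lesssim h^{s+d}$ by assumption.
Otherwise $h^{-\alpha}\le(\log T)^3/(4r)$, and the claim holds because
$T^{1/4}$ dominates every power of $\log T$. For the second bandwidth, the
condition on $\varepsilon$ means that
$\delta=h^{2(s+d)\varepsilon/(1-\varepsilon)}\le h^\alpha$. Then
$M_h\lesssim1$ and $\Lambda_h\tau_h\lesssim T^{-1/2}=h^{s+d}$.\hfill\qed

\begin{rem}
For $d\ge2$, the bound $\nu(x)\le R/|x|$ is integrable near the origin, so
that $\nu(\R^d)\lesssim1$ in case (M). Then
$M_h\le\exp(2\delta\nu(\R^d))\lesssim1$. The first inequality in
\eqref{eq:mild} therefore shows that $h=(\log(T)/T)^{1/(2s+d)}$ attains the
faster rate $(\log(T)/T)^{s/(2s+d)}$ even for fixed $\delta$.
\end{rem}

\subsection{Remaining proofs}

Both lemmas rest on the fact that $1+\xi$ is the average of $n$ independent
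copies of $X(u)\coloneqq\e^{\ii\langle u,Y\rangle-\delta\psi(u)}$. We have
$|X|=|\varphi|^{-1}$ and
\begin{equation}\label{eq:X}
\nabla X=DX,\qquad \Delta X=(D^2-\delta\Delta\psi)X,\qquad
\text{where}\quad D\coloneqq\ii Y-\delta\nabla\psi.
\end{equation}
Since $\psi$ is four times continuously differentiable, $Y$ has a finite
fourth moment. We may thus differentiate $\E[X]\equiv1$ under the
expectation, so $\nabla X$ and $\Delta X$ are centered.

\subsubsection{Proof of Lemma~\ref{lem:lin}}

All functions are evaluated at $u$.

\emph{Moments.} The mean of $Y$ is $\delta\gamma$. Its $j$-th coordinate has
the cumulants $\kappa_2=\delta(\Sigma_{jj}+\int x_j^2\,\nu(\dd x))$ and
$\kappa_4=\delta\int x_j^4\,\nu(\dd x)$, and hence the fourth central moment
$\kappa_4+3\kappa_2^2\lesssim\delta$. Next,
$\nabla\psi-\ii\gamma=-\Sigma u+\ii\int x(\e^{\ii\langle u,x\rangle}-1)\,\nu(\dd x)$
and $|\Sigma u|^2\le\tr(\Sigma)\langle u,\Sigma u\rangle$. The
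Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:grad}
|\nabla\psi-\ii\gamma|^2
\le\mu(\R^d)\Big(\langle u,\Sigma u\rangle
+\int|\e^{\ii\langle u,x\rangle}-1|^2\,\nu(\dd x)\Big)
=-2\mu(\R^d)\operatorname{Re}\psi.
\end{equation}
As $D=\ii(Y-\delta\gamma)-\delta(\nabla\psi-\ii\gamma)$ and
$-\delta\operatorname{Re}\psi=\log(|\varphi|^{-1})$, it follows that
$\|D\|_4^2\lesssim\sqrt\delta\,\Lambda$.

For $q\in\{2,4\}$, the average of $n$ independent copies of a centered random
vector $V$ has $\|\cdot\|_q$-norm $\lesssim n^{-1/2}\|V\|_q$. For $q=4$, this
follows coordinatewise from
$\E[(\sum_kV_k)^4]=n\E[V^4]+3n(n-1)\E[V^2]^2$ for real $V$. Since
$n^{-1/2}|X|=\sqrt\delta\,\tau$ and $\delta\le R$, we deduce from
\eqref{eq:X} that
\begin{equation}\label{eq:mom}
\|\xi\|_4\lesssim\tau,\qquad
\|\nabla\xi\|_4^2\lesssim\delta\Lambda\tau^2,\qquad
\|\Delta\xi\|_2\lesssim\delta\Lambda\tau.
\end{equation}
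The last bound implies the first assertion.

\emph{The denominator.} The event in \eqref{eq:est} is
$A\coloneqq\{|1+\xi|\ge\tau\}$. Let $W\coloneqq(1+\xi)^{-1}$ on $A$ and
$W\coloneqq0$ on $A^{\mathsf c}$. Then $W=\one_A-\xi W$ and $|W|\le1/\tau$.
Together with $1\le|1+\xi|+|\xi|$, this gives
\[
|W|\le1+|\xi|/\tau\qquad\text{and}\qquad\one_{A^{\mathsf c}}\le\tau+|\xi|.
\]
By \eqref{eq:mom}, therefore,
\[
\|W\|_4\lesssim1,\qquad\|\one_{A^{\mathsf c}}\|_2\lesssim\tau,\qquad
\|W-1\|_2\le\|\one_{A^{\mathsf c}}\|_2+\|\xi\|_4\|W\|_4\lesssim\tau.
\]

\emph{The remainder.} The expression
$\Delta f/f-(\nabla f/f)^2=\operatorname{div}(\nabla f/f)$ turns products
into sums. Applying it on $A$ to $\hphi=\varphi\,(1+\xi)$ gives
\[
\delta\hpsi=\one_A\,\delta\Delta\psi+W\Delta\xi-(W\nabla\xi)^2,
\]
and on $A^{\mathsf c}$ both sides vanish. Thus we have the exact identity
\[
\delta\varrho=(W-1)\Delta\xi-(W\nabla\xi)^2-\one_{A^{\mathsf c}}\,\delta\Delta\psi.
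\]
By the Cauchy--Schwarz inequality,
\[
\delta\,\E[|\varrho|]\le\|W-1\|_2\|\Delta\xi\|_2+\|W\|_4^2\|\nabla\xi\|_4^2
+\delta|\Delta\psi|\,\|\one_{A^{\mathsf c}}\|_2^2
\lesssim\delta\Lambda\tau^2,
\]
which is the second assertion.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:var}}

In case (M) we have $\int(|z|+|z|^3)\,\nu(\dd z)\lesssim1$. Subtracting a
linear drift from $L$ changes neither $X$ nor $|\varphi|$, and hence neither
$S$ nor $M_h$. We may thus assume that $\gamma=\int z\,\nu(\dd z)$, that is,
$\nabla\psi=\ii\F[z\nu]$. Then $|\nabla\psi|\lesssim1$, and Plancherel's
theorem and $|z|\nu(z)\le R$ give
\begin{equation}\label{eq:L2}
\|\nabla\psi\|_{L^2}^2+\|\Delta\psi\|_{L^2}^2
\lesssim\int(|z|^2+|z|^4)\,\nu(z)^2\,\dd z\lesssim1.
\end{equation}
Let $P$ be the law of $Y$. By uniqueness of Fourier transforms,
$\nabla\varphi=\delta\varphi\nabla\psi$ says that the vector measures $yP$
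and $\delta(z\nu)*P$ coincide. The latter has a density of norm at most
$\delta R$, so
\begin{equation}\label{eq:density}
|y|\,P(\dd y)\le\delta R\,\dd y.
\end{equation}

For $x\in U$ put
$k_x(u)\coloneqq(2\pi)^{-d}\F K(hu)\e^{-\ii\langle u,x\rangle}$. Since
$p\ge s>1$ is an integer, $k_x$ is twice continuously differentiable. As $U$
is bounded, $|k_x|+|\Delta k_x|\lesssim\one_{I_h}$. By the definition of $S$,
the asserted representation holds with
\[
f_x(y)\coloneqq\int k_x(u)\,\Delta_u
\Big(\frac{\e^{\ii\langle u,y\rangle}}{\varphi(u)}\Big)\,\dd u
=\int\Delta k_x(u)\,\frac{\e^{\ii\langle u,y\rangle}}{\varphi(u)}\,\dd u,
\]
where we integrated by parts. The function $f_x$ is real because
$u\mapsto-u$ conjugates the integrand, and $f_x(Y)$ is centered because
$\Delta X$ is. Define also
$a_x(y)\coloneqq\int k_x(u)\e^{\ii\langle u,y\rangle}\varphi(u)^{-1}\,\dd u$.
The second formula for $f_x$ and Plancherel's theorem show that
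\begin{equation}\label{eq:f}
\sup_y|f_x(y)|\lesssim M_hh^{-d},\qquad
\|f_x\|_{L^2}^2+\|a_x\|_{L^2}^2\lesssim M_h^2h^{-d}.
\end{equation}

It remains to bound the variance. For $|y|\le1$, we insert \eqref{eq:X} into
the first formula for $f_x$. Using $|\nabla\psi|\lesssim1$ and then the
Cauchy--Schwarz inequality with \eqref{eq:L2}, we find
\[
\big|f_x(y)+|y|^2a_x(y)\big|
\lesssim\delta M_h\int_{I_h}\big(|\nabla\psi|+|\Delta\psi|\big)\,\dd u
\lesssim\delta M_hh^{-d/2}.
\]
Consequently,
\[
f_x(y)^2\lesssim|y|\big(f_x(y)^2+|a_x(y)|^2\big)+\delta^2M_h^2h^{-d}
\]
for $|y|\le1$, and for $|y|>1$ this inequality is trivial. Integrating it
against $P$ and applying \eqref{eq:density} and \eqref{eq:f} gives
$\E[f_x(Y)^2]\lesssim\delta M_h^2h^{-d}$.\hfill\qed

\end{document}
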